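# Selective inference after arbitrary selection procedures, without randomization or held-out data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markovic, Xia and Taylor (2017) proved that a truncated Gaussian pivot is asymptotically uniform after selection. Their selection event must be affine in a vector of fixed dimension that is asymptotically jointly Gaussian with the test statistic, and they randomize cross-validation to meet this requirement. For a scalar parameter, we remove every condition on the selection procedure. It may be any measurable function of the whole sample, with any countable set of outcomes. No noise is added and no observation is withheld from it. In exchange, we assume that the observations have a density with a Hölder continuous gradient and a connected positivity set.

Our pivot moves the data along the flow of an estimated vector field. Its total variation distance from Unif(0,1) given the selected model tends to zero in expectation, uniformly over all procedures. It gives root-$n$ confidence sets after every event of non-vanishing probability, and it agrees asymptotically with the earlier pivot after affine events. A finite-sample bound covers exponentially rare events and extends the result to regression with $p\gg n$. We also show that a bounded density is not enough for methods based on rerunning the procedure.

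## 1. Introduction

An analyst who chooses a model from the data, and then asks about one of its parameters, has used the data twice. The conditional approach corrects for this by calibrating the test under the law of the data given the choice (Fithian, Sun and Taylor, 2014; Lee et al., 2016). Neufeld, Perry and Witten (2026) give a review. Outside parametric models this law is unknown, and the usual remedy is to restrict the selection procedure until a central limit theorem applies to it.

Markovic, Xia and Taylor (2017), henceforth MXT, gave a general result of this kind. Their Theorem 1 concerns a target statistic $T$ and a selection event $\{\widetilde A\widetilde D\le\tilde a_n\}$ whose probability has a positive limit. If $(T,\widetilde D)$ has fixed dimension and a Gaussian limit, then a truncated Gaussian pivot converges weakly to Unif(0,1) given that event.

In this paper we construct a pivot $\mathcal P$ for which

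$$
\sup_{\mathcal M}\ \sum_M \mathbb P(\mathcal M=M)\; d_{TV}\big(\mathcal L(\mathcal P\mid \mathcal M=M),\ \mathrm{Unif}(0,1)\big)\longrightarrow 0. \tag{1}
$$

The supremum is over all selection procedures $\mathcal M$ applied to the full sample. The hypotheses on the procedure are replaced by a smoothness hypothesis on the population. Three settings illustrate the gain.

1. **Cross-validated Lasso.** Differences of cross-validation errors can be non-Gaussian and of order $1/n$. MXT therefore add noise of order $n^{-1/2}$, which can override the choice of penalty. Ordinary cross-validation has been treated in Gaussian models by Loftus (2015), Le Duy and Takeuchi (2022) and Katsuoka et al. (2026). We treat it without a parametric model, for any number of folds, any loss and any set of penalties.

2. **Black-box procedures.** Markovic, Taylor and Taylor (2019) and Liu, Markovic-Voronov and Taylor (2022) rerun the procedure, as we do. They assume that it sees the data through an approximately Gaussian summary. Liu and Panigrahi (2025) and He and Liu (2026) simulate from a specified model. We need neither a summary nor a parametric model. For example, (1) covers a choice among tree ensembles by leave-one-out error.

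3. **High dimensions and rare events.** The asymptotic theory of Tian and Taylor (2017) and Tibshirani et al. (2018) concerns affine procedures. Tian and Taylor (2018), Panigrahi (2023), Perry, Panigrahi and Witten (2026) and Bakshi et al. (2026) use randomized selection or reserved data. We allow exponentially many candidate parameters after an arbitrary, unmodified procedure.

Several ingredients are borrowed. Our vector field solves the equation that defines a Stein kernel (Stein, 1986). Bounding total variation by a difference of scores goes back to Shimizu (1975), and estimating a score on a small subsample to Bickel (1982). Conditioning along curves in sample space appears in work on approximate ancillaries (Fraser, Fraser and Staicu, 2010). Barber and Janson (2022) use approximate sufficiency in total variation for parametric tests. The window in our pivot resembles the hybrid method of Andrews, Kitagawa and McCloskey (2024).

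### 1.1 Outline

Section 2 constructs the pivot and states the general theorems. Section 3 applies them to the cross-validated Lasso with random $X$, and Section 4 to regression with $p\gg n$. Section 5 gives the impossibility result. All proofs are in Appendix A.

## 2. General framework

Let the data $S\in\mathbb R^N$ have a $C^1$ density $\pi$. Quantities that we hold fixed, such as a design matrix or a fold assignment, are conditioned on and omitted from the notation. The framework has three components.

- The *selection procedure* $\mathcal M$ is a measurable map from $\mathbb R^N$ to a countable set.

  **Example:** the active set of the cross-validated Lasso.

- The *target statistic* $T:\mathbb R^N\to\mathbb R$ is a $C^1$ function that estimates the parameter $\theta$. It is scaled so that $T-\theta$ has order one.

  **Example:** $\sqrt n$ times an estimator of a regression coefficient.

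- The *field* $V:\mathbb R^N\to\mathbb R^N$ is bounded and $C^1$. Its flow $(\Phi_t)_{t\in\mathbb R}$ is assumed to preserve $\{\pi>0\}$. On this set define the *score* $H$ and the *discrepancy* $R$ by

  $$
  H=-\frac{\operatorname{div}(\pi V)}{\pi},\qquad R=H-(T-\theta).
  $$

  **Example:** if $S\sim\mathcal N(\mu,\Sigma)$, $T=\eta^\top S$ and $\theta=\eta^\top\mu$, then the constant field $V=\Sigma\eta$ has $R=0$.

The score determines the law of the data along an orbit of the flow. When $R$ is small, this law depends on $\pi$ almost only through $\theta$. The orbit can then serve as the nuisance statistic. Each of its points is a complete data set, so any procedure can be rerun on it.

### 2.1 Selective pivot

Fix $c>0$ and $r\in(0,\infty]$, and let

$$
O=\{s:\ V\cdot\nabla T(s)>c,\ \ |T(s)-\theta|<r\}.
$$

For $s\in O$, let $I(s)$ be the connected component of $0$ in $\{t:\Phi_ts\in O\}$. We call the corresponding arc the *fibre* of $s$. Define a probability density on $I(s)$ by

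$$
g_s(t)\ \propto\ \exp\Big(-\int_0^t\{T(\Phi_us)-\theta\}\,du\Big),
$$

and put $A(s)=\{t\in I(s):\mathcal M(\Phi_ts)=\mathcal M(s)\}$. The *selective pivot* is

$$
\mathcal P(\theta)=\frac{\int_{A(S)\cap(-\infty,0]}g_S(t)\,dt}{\int_{A(S)}g_S(t)\,dt}. \tag{2}
$$

We set $\mathcal P=1$ if $T-\theta\ge r$, $\mathcal P=0$ if $T-\theta\le-r$, and $\mathcal P=1/2$ in any other case where (2) is undefined. The pivot does not involve $\pi$. It gives the confidence set

$$
\mathcal C=\{\theta':\alpha/2\le\mathcal P(\theta')\le1-\alpha/2\}\subset(T-r,\,T+r).
$$

For a set $\mathfrak M$ of outcomes, write

$$
\Delta(\mathfrak M)=\sum_{M\in\mathfrak M}\mathbb P(\mathcal M=M)\;d_{TV}\big(\mathcal L(\mathcal P(\theta)\mid\mathcal M=M),\ \mathrm{Unif}(0,1)\big).
$$

Write $\Delta$ for the sum over all outcomes. Then $\mathbb E\,|\mathbb P(\theta\in\mathcal C\mid\mathcal M)-(1-\alpha)|\le\Delta$. When the parameter depends on the outcome, each term uses the pivot for its own parameter.

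**Theorem 1 (Finite-sample validity after any selection procedure).** *For every $\mathcal M$,*

$$
\Delta\le\mathbb P(S\notin O)+\sqrt{2\pi/c}\ \,\mathbb E|R|, \tag{3}
$$

*where $\pi$ under the root is the usual constant. If $r<\infty$, then for every $\mathfrak M$ and every $\nu\in(0,1]$,*

$$
\Delta(\mathfrak M)\le2\nu\,\mathbb P(\mathcal M\in\mathfrak M)+\mathbb P(S\notin O)+e^{1+r^2/c}\,\mathbb E\Big(\frac{4r|R|}{c\nu}-1\Big)_+. \tag{4}
$$

**Remarks.**

- The right side of (3) does not involve $\mathcal M$. In the Gaussian example it is zero when $c<\eta^\top\Sigma\eta$ and $r=\infty$, and (2) is then the pivot of Lee et al. (2016).
- In (4), the first term is proportional to the selection probability and the other two are tail terms. The bound therefore remains useful after division by an exponentially small probability.
- Straight lines in sample space do not suffice for non-Gaussian data. An event defined by the sample variance is unchanged by translation, so a pivot computed along translations ignores it. Yet for skewed data it biases the sample mean.
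- The ratio (2) can be approximated by drawing $t$ from $g_S$ and rerunning the procedure on $\Phi_tS$.

### 2.2 Estimating the field

Suppose we have $n+m$ independent observations from a law $\mathbb F_n$ on $\mathbb R^d$, with $d$ fixed and $\sqrt n\le m=o(n)$. The parameter is $\vartheta_n$, and $\theta=\sqrt n\,\vartheta_n$. We call $m$ of the observations the *pilot* and write $S=(z_1,\dots,z_n)$ for the others.

The pilot is not held out. The selection procedure sees all $n+m$ observations, and it may also use an independent seed. The pilot and the seed simply stay fixed while $S$ flows. Below, $\mathbb F_n\psi$ denotes the integral of $\psi$ under $\mathbb F_n$.

- **Smoothness assumption.** The law $\mathbb F_n$ has a $C^1$ density $f_n$. The functions $f_n$ and $\nabla f_n$ are uniformly bounded, and the $\nabla f_n$ are uniformly Hölder continuous of some unknown order $\gamma\in(0,1]$. Also $f_n\to f$ and $\nabla f_n\to\nabla f$ uniformly, where $f$ is the density of a law $\mathbb F$ and $\{f>0\}$ is connected.

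- **Target assumption.** There is a function $\psi$, with $\psi^2$ uniformly integrable under $(\mathbb F_n)$ and $\sigma^2=\operatorname{Var}_{\mathbb F}\psi>0$. The pilot yields a $C^2$ function $\hat\psi$ such that

  $$
  \mathbb F_n(\hat\psi-\psi)^2=o_P(1),\qquad\sqrt n\,(\mathbb F_n\hat\psi-\vartheta_n)=o_P(1).
  $$

  For some $q$, its first two derivatives are bounded by $O_P(1)(1+|z|)^q$, uniformly in $z$.

The second assumption asks for an ordinary one-step estimator. Neither assumption mentions selection.

Fix a list $v_1=0,v_2,\dots$ of compactly supported $C^1$ vector fields on $\mathbb R^d$. For each finite union of closed rational cubes, the list should contain a $C^1$-dense subset of the fields supported in that union. Let $\hat f$ be the Gaussian kernel density estimate from the pilot, with bandwidth $m^{-1/(2d+4)}$, and let $L=\log n$.

Call $k\le n$ *admissible* if $v_k$ and its derivative are bounded by $L$, and $v_k$ is supported in $\{|z|\le L,\ \hat f\ge1/L\}$. Put $\hat h_k=-\operatorname{div}(\hat fv_k)/\hat f$, and let $\hat k$ be the first admissible minimizer of

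$$
\int(\hat h_k^2-2\hat h_k\hat\psi)\,\hat f. \tag{5}
$$

With $v=v_{\hat k}$, use the pivot (2) with

$$
T=\frac1{\sqrt n}\sum_{i=1}^n\hat\psi(z_i),\qquad V=\frac{(v(z_1),\dots,v(z_n))}{\sqrt n},\qquad c=\frac12\int\hat h_{\hat k}^2\,\hat f,
$$

and any $r=r_n\to\infty$. If this formula gives $c=0$, take $c=1$.

**Theorem 2 (Valid pivot, uniformly over all selection procedures).** *Under the smoothness and target assumptions, $\sup_{\mathcal M}\Delta\to0$. The same holds if each outcome of $\mathcal M$ designates one of a fixed finite number of parameters, each satisfying the target assumption.*

In particular, given any event whose probability stays away from zero, the pivot converges to Unif(0,1) in total variation. If every outcome is rare, the coverage given the realized outcome still tends to $1-\alpha$ in probability.

### 2.3 Length and comparison with the Gaussian pivot

A uniform random number would also be a valid pivot, so we next show that (2) is informative.

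For the comparison with MXT, consider an event $\{\widetilde A\widetilde D\le\tilde a_n\}$ with $\tilde a_n\to\tilde a$ and

$$
\widetilde D=\frac1{\sqrt n}\sum_{i=1}^n\{\phi(z_i)-\mathbb F_n\phi\}+\omega+o_P(1). \tag{6}
$$

Here $|\phi|^2$ is uniformly integrable, and $\omega$ is an independent Gaussian seed with a fixed, possibly degenerate, law. Assume that the limit law of $\widetilde D$ gives no mass to the hyperplanes defining $\{x:\widetilde Ax\le\tilde a\}$.

Put $Z=T-\theta$ and $\Gamma=\operatorname{Cov}_{\mathbb F}(\phi,\psi)$. The one-sided form of the MXT pivot is

$$
\mathcal P^G=\mathbb P_{Z'\sim\mathcal N(0,\sigma^2)}\Big(Z'\le Z\ \Big|\ \widetilde A\{\widetilde D+\Gamma(Z'-Z)/\sigma^2\}\le\tilde a_n\Big).
$$

**Theorem 3 (Root-$n$ length and agreement after affine selection).** *Under the assumptions of Theorem 2, condition on any events $\{\mathcal M=M_n\}$ whose probabilities stay away from zero.*

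*(i) The confidence set $\mathcal C/\sqrt n$ lies within $O_P(n^{-1/2})$ of $\vartheta_n$.*

*(ii) If the events have the affine form above, then $\mathcal P(\theta)-\mathcal P^G\to0$ in probability.*

## 3. Inference after cross-validated Lasso with random $X$

Let $z=(x,y)\in\mathbb R^{p+1}$ with $p$ fixed. As in MXT, no linear model is assumed. For a selected set $E$, the parameter is a coordinate of

$$
\beta_E^*=\Sigma_E^{-1}\,\mathbb E[x_Ey],\qquad\Sigma_E=\mathbb E[x_Ex_E^\top].
$$

Take $m=\lceil n^{2/3}\rceil$. Let $\hat\Sigma_E$ and $\hat\beta_E$ be the sample versions computed on the pilot, and set

$$
\hat\psi(x,y)=\hat\beta_{E,j}+e_j^\top\hat\Sigma_E^{-1}x_E\,(y-x_E^\top\hat\beta_E).
$$

**Corollary 1 (Ordinary cross-validation).** *Suppose that the smoothness assumption holds and that $|z|^4$ is uniformly integrable. Then Theorems 2 and 3 hold for the parameters $\beta^*_{E,j}$, for all procedures whose outcome includes a pair $(E,j)$ with $j\in E$.*

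**Remarks.**

- The corollary covers $K$-fold cross-validation for every $K$ up to the sample size. It also covers the one-standard-error rule, AIC, and forward stepwise regression with any stopping rule. Ties and degenerate limits of the error curve need no separate treatment.
- The analyst decides what to condition on. The outcome need not include the chosen penalty, the signs, or the models fitted within folds.

## 4. Inference with more predictors than observations

Now fix a design with $n$ rows and any number of columns, which may be discrete. Let $y_i=\mu_i+\epsilon_i$. Each outcome of the procedure designates a unit vector $\eta$ from a fixed finite family $\mathcal A$, and the parameter is $\theta=\eta^\top\mu$. For the normalized least squares coefficients of all submodels with at most $s$ variables, $\log|\mathcal A|=O(s\log p)$.

- **Error assumption.** The errors are i.i.d. with mean zero, variance $\sigma^2$ and a fixed, unknown, positive $C^2$ density $f$. The functions $f,f',f''$ are bounded. For some $\kappa$ and all $x$,

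  $$
  G(x):=\int_x^\infty uf(u)\,du\le\kappa f(x).
  $$

- **Pilot assumption.** There are a known sequence $\zeta\to0$ and a pilot size $m\ge\zeta^{-2}$ with the following properties. An estimate $\hat\mu$ computed from $y_1,\dots,y_m$ satisfies $\mathbb P(\|\hat\mu-\mu\|_\infty\le\zeta)\to1$. Every $\eta\in\mathcal A$ satisfies $\|\eta\|_\infty\le\zeta$ and $\sum_{i\le m}\eta_i^2\le\zeta^2$.

The error assumption holds, for example, for a centered Gaussian variable plus any independent bounded variable with mean zero. For the pilot, suppose that $\mu=X\beta$ with $\beta$ having $s_0$ nonzero entries, that the entries of $X$ are bounded, and that the pilot rows have a restricted eigenvalue bounded away from zero. The $\ell_1$ error bound for the Lasso then gives $\|\hat\mu-\mu\|_\infty=O_P(s_0\sqrt{\log p/m})$ (Bickel, Ritov and Tsybakov, 2009).

Let $\hat f$ be a kernel density estimate from the pilot residuals, with a smooth compactly supported kernel and bandwidth $\zeta^{1/3}$. Put

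$$
\Lambda=\log(1/\zeta),\qquad b=\zeta^{1/8},\qquad\hat G(u)=\int_u^\Lambda x\hat f(x)\,dx.
$$

Choose a smooth $\chi$ with $\chi=0$ on $(-\infty,b]$, $0\le\chi'\le1$, and $\chi'=1$ on $[2b,\infty)$. Define $\hat\tau=\chi(\hat G)/\hat f$ where $|u|\le\Lambda$ and $\hat G(u)>b$, and $\hat\tau=0$ elsewhere. Use (2) with $S=(y_i)_{i>m}$ and

$$
T=\eta^\top y,\qquad V_i=\eta_i\,\hat\tau(y_i-\hat\mu_i),\qquad c=\frac12\int\hat\tau\hat f,\qquad r=\zeta^{-1/40}.
$$

If $\hat\tau$ is not a nonzero $C^1$ function, take $V=0$ and $c=1$.

**Theorem 4 (Exponentially many candidate parameters).** *Under the error and pilot assumptions, if $\log|\mathcal A|=o(\zeta^{-1/20})$, then $\sup_{\mathcal M}\Delta\to0$. The supremum is over all procedures applied to the entire response vector.*

When $\zeta$ is a negative power of $n$, this allows $s\log p$ to grow as a small power of $n$. We have not optimized the exponent. Only the number of candidate parameters is restricted. The number of outcomes and the shapes of the selection events are arbitrary.

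## 5. A bounded density is not enough

A *rerun method* computes a possibly randomized pivot from $S$. It learns about the selection event $B$ only by asking whether at most $\exp(n^{1/3})$ data sets of size $n$, chosen adaptively, belong to $B$. Let $\mathcal F$ be the class of laws on $[0,1]$ with mean $1/2$ and density at most $2$.

**Proposition 5 (Valid rerun methods are powerless over $\mathcal F$).** *Suppose that a rerun method satisfies*

$$
\sup_{\mathbb F\in\mathcal F}\ \sup_B\ \sup_{x\in[0,1]}\big|\mathbb P(\mathcal P\le x,\ S\in B)-x\,\mathbb P(S\in B)\big|\to0.
$$

*Then, for uniform data and $B$ equal to the whole space, its pivot is asymptotically independent of $\sqrt n(\bar z-1/2)$. It has only trivial asymptotic power against the densities $1+a(z-1/2)/\sqrt n$, for every fixed $a$.*

## 6. Conclusion

For smooth populations, asymptotically exact selective inference needs no structure in the selection procedure. One conditions on a curve of data sets along which the target statistic approximates the score, and reruns the procedure along that curve.

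The abstract theorem of MXT does not require a density or independent observations, and it allows vector parameters. Our asymptotic results do not cover those cases. Theorem 2 gives no rate, and the field in Section 2.2 was designed for generality. We have not studied its numerical performance.

## Appendix A. Proofs

We work on $\{\pi>0\}$. Liouville's formula gives

$$
w(s,t):=\frac{\pi(\Phi_ts)\det D\Phi_t(s)}{\pi(s)}=\exp\Big(-\int_0^tH(\Phi_us)\,du\Big).
$$

**Lemma 1 (Law along a fibre).** *For almost every $s\in O$, the integral $W(s)=\int_{I(s)}w(s,t)\,dt$ is finite. Let $k_s=w(s,\cdot)1_{I(s)}/W(s)$. Then, for every nonnegative or bounded measurable $Q$,*

$$
\mathbb E[1_O(S)\,Q(S)]=\mathbb E\Big[1_O(S)\int Q(\Phi_tS)\,k_S(t)\,dt\Big]. \tag{7}
$$

**Proof.** For measurable $J\ge0$, changing variables by $\Phi_t$ and reversing time gives

$$
\mathbb E\int J(S,t)\,dt=\mathbb E\int w(S,t)\,J(\Phi_tS,-t)\,dt. \tag{8}
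$$

If $t\in I(s)$, then $I(\Phi_ts)=I(s)-t$ and $g_{\Phi_ts}(u)=g_s(u+t)$. Taking $J(s,t)=1_O(s)g_s(t)$ in (8) therefore gives

$$
\mathbb P(S\in O)=\mathbb E[1_O(S)\,g_S(0)\,W(S)].
$$

Since $g_S(0)>0$, the integral $W(S)$ is almost surely finite on $O$.

Finiteness of $W$ is a property of the whole fibre. Put $k_s=0$ on fibres where it fails. Then $k_{\Phi_ts}(u)=k_s(u+t)$ for $t\in I(s)$, and $k_s(0)=1/W(s)$. Taking $J(s,t)=1_O(s)Q(\Phi_ts)k_s(t)$ in (8) proves (7) for $Q\ge0$. The bounded case follows by linearity. ∎

**Proof of Theorem 1.** Choose Borel sets $B_M\subset[0,1]$, empty for $M\notin\mathfrak M$. Let $\mathcal P_s$ be the pivot computed from data $s$, and put

$$
Q(s)=1\{\mathcal P_s\in B_{\mathcal M(s)}\}-|B_{\mathcal M(s)}|.
$$

Then $|Q|\le1\{\mathcal M\in\mathfrak M\}$, and $\Delta(\mathfrak M)$ is the supremum of $\mathbb EQ(S)$ over these choices.

Fix $s\in O$ and draw $t$ from $g_s$. Given $\mathcal M(\Phi_ts)=M$, the pivot at $\Phi_ts$ is the conditional distribution function of $t$, evaluated at $t$. This function is continuous, so the pivot is uniform. Hence

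$$
\int Q(\Phi_ts)\,g_s(t)\,dt=0. \tag{9}
$$

*Proof of (3).* By (7) and (9),

$$
\mathbb EQ(S)\le\mathbb P(S\notin O)+\mathbb E\Big[1_O(S)\int|k_S-g_S|\Big].
$$

Fix a fibre, drop the subscript $s$, and let $U$ be the distribution function of $g$. On the fibre, $(-\log g)''=V\cdot\nabla T>c$. If $g'(t)\le0$, it follows that $g(t+x)\le g(t)e^{-cx^2/2}$ for $x\ge0$. If $g'(t)\ge0$, the same bound holds for $x\le0$. Therefore

$$
\min\{U(t),1-U(t)\}\le\sqrt{\pi/(2c)}\ g(t).
$$

The ratio $\rho=k/g$ satisfies $\int\rho g=1$ and $\rho'(t)=-R(\Phi_ts)\rho(t)$. Thus

$$
\begin{aligned}
\int|k-g|&\le\iint|\rho(t)-\rho(u)|\,g(t)g(u)\,dt\,du\\
&\le2\int|\rho'|\,U(1-U)\ \le\ \sqrt{2\pi/c}\int|R(\Phi_ts)|\,k(t)\,dt.
\end{aligned}
$$

A second use of (7) yields

$$
\mathbb E\Big[1_O(S)\int|k_S-g_S|\Big]\le\sqrt{2\pi/c}\ \,\mathbb E|R|, \tag{10}
$$

which proves (3).

*Proof of (4).* Along a fibre, $T-\theta$ increases at rate at least $c$ and stays in $(-r,r)$. So $I$ has length at most $\ell=2r/c$, and $\int_I|T-\theta|\,dt\le r^2/c$. Call the fibre *good* if $\int_I|R|\,dt\le\nu$, and *bad* otherwise.

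On a good fibre, $\log\rho$ oscillates by at most $\nu$ and vanishes somewhere. Hence $|k-g|\le(e^\nu-1)k\le2\nu k$. By (7) and (9), good fibres contribute at most $2\nu\,\mathbb P(\mathcal M\in\mathfrak M)$ to $\mathbb EQ(S)$.

On a bad fibre, each $t_0\in I$ lies in a subinterval over which $|R|$ integrates to exactly $\nu$. Put $a=\nu/(2\ell)=c\nu/(4r)$. On that subinterval $k\ge k(t_0)e^{-1-r^2/c}$, and $(|R|-a)_+$ integrates to at least $\nu-a\ell=a\ell$. Consequently

$$
\ell\,k(t_0)\le e^{1+r^2/c}\int_I(|R|/a-1)_+\,k\,dt.
$$

Integrating over $t_0\in I$ shows that the right side is at least $1$. By (7), the probability of a bad fibre is at most $e^{1+r^2/c}\,\mathbb E(|R|/a-1)_+$. Adding $\mathbb P(S\notin O)$ gives (4). ∎

**Proof of Theorem 2.**

*Step 1: scores of fields are dense.* Let $\Omega=\{f>0\}$. As $u$ ranges over $C^1$ fields with compact support in $\Omega$, the functions $-\operatorname{div}(fu)/f$ form a linear space of mean-zero elements of $L^2(\mathbb F)$.

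Suppose that $\varphi\in L^2(\mathbb F)$ is orthogonal to this space. Taking $u=u_0/f$ shows that $\int\varphi\operatorname{div}u_0=0$ for every smooth field $u_0$ with compact support in $\Omega$. The function $\varphi$ is locally integrable on the connected open set $\Omega$, so it is constant there.

The space is therefore dense among mean-zero functions. By the choice of the list, for each $\varepsilon>0$ some $v_k$ has compact support in $\Omega$ and has a score within $\varepsilon$ of $\psi-\mathbb F\psi$ in $L^2(\mathbb F)$.

*Step 2: the chosen field has the right score.* Write $b_m=m^{-1/(2d+4)}$. The biases of $\hat f$ and $\nabla\hat f$ are uniformly $O(b_m^\gamma)$. By Fourier inversion, the expected suprema of their centered parts are at most

$$
Cm^{-1/2}\int(1+|\xi|)e^{-b_m^2|\xi|^2/2}\,d\xi=O(b_m).
$$

So for some $\gamma'>0$, with probability tending to one, both uniform errors are at most $n^{-\gamma'}$. Work on this event.

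Put $h_k=-\operatorname{div}(f_nv_k)/f_n$. On the support of each admissible field we have $f_n\ge1/(2L)$ and, uniformly in $k$,

$$
h_k=O(L^2),\qquad\hat h_k-h_k=O(L^3n^{-\gamma'}),\qquad\hat f/f_n-1=O(Ln^{-\gamma'}).
$$

Let $\psi^\circ=\hat\psi-\mathbb F_n\hat\psi$. Since $\mathbb F_nh_k=0$ and $\mathbb F_n\hat\psi^2=O_P(1)$, criterion (5) equals

$$
\mathbb F_n(h_k-\psi^\circ)^2-\mathbb F_n(\psi^\circ)^2+o_P(1),
$$

uniformly over admissible $k$.

The fixed field from Step 1 is admissible with probability tending to one. Its score under $f_n$ converges uniformly to its score under $f$. By Scheffé's lemma and uniform integrability, it satisfies $\mathbb F_n(h_k-\psi^\circ)^2\le\varepsilon^2+o_P(1)$. As $\varepsilon$ is arbitrary, $h=h_{\hat k}$ satisfies

$$
\mathbb F_n(h-\psi^\circ)^2=o_P(1),\qquad\text{and hence}\qquad c=\sigma^2/2+o_P(1). \tag{11}
$$

*Step 3: applying Theorem 1.* Condition on the pilot and the seed. The support of $v$ lies in $\{f_n>0\}$, so the flow preserves the positivity set of the product density. We have $H=n^{-1/2}\sum_ih(z_i)$, and so

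$$
\mathbb E[\,|R|\mid\text{pilot}]\le\{\mathbb F_n(h-\psi^\circ)^2\}^{1/2}+\sqrt n\,|\mathbb F_n\hat\psi-\vartheta_n|=o_P(1).
$$

Next, $V\cdot\nabla T=n^{-1}\sum_i(v\cdot\nabla\hat\psi)(z_i)$. Its summands are uniformly $O_P(L^{q+1})$. By integration by parts, their conditional mean is $\mathbb F_n(h\hat\psi)=\sigma^2+o_P(1)$. Thus $V\cdot\nabla T\to\sigma^2$ in probability. Also $T-\theta=O_P(1)$, so $\mathbb P(S\notin O)\to0$.

The conditional bound (3) therefore tends to zero in probability, and it does not depend on $\mathcal M$. For every $Q$ as in the proof of Theorem 1, the conditional mean of $Q$ is at most the smaller of this bound and $1$. Taking expectations proves the theorem for one parameter. For finitely many parameters, add the bounds. ∎

**Proof of Theorem 3.** During a bounded time interval, each $z_i$ moves by $O(L/\sqrt n)$. The Lipschitz constant of $v\cdot\nabla\hat\psi$ is $O_P(L^{q+1})$. Hence $V\cdot\nabla T(\Phi_tS)\to\sigma^2$ in probability, uniformly over bounded $t$.

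It follows that $I(S)$ contains any fixed bounded interval with probability tending to one. On such an interval, the unnormalized $g_S$ equals $\exp(-Zt-\sigma^2t^2/2+o_P(1))$. On all of $I(S)$ it is at most $\exp(-Zt-ct^2/2)$. Let $\bar g_S$ be the $\mathcal N(-Z/\sigma^2,1/\sigma^2)$ density. Since $Z$ is tight, these facts and (10) give

$$
\int|g_S-\bar g_S|=o_P(1),\qquad\int|g_S-k_S|=o_P(1),\qquad\sup_tg_S(t)=O_P(1). \tag{12}
$$

These statements persist after conditioning on events of non-vanishing probability. Moreover, (7) gives, for every $\varepsilon>0$,

$$
\mathbb P\Big(\mathcal M=M_n,\ S\in O,\ \int_{A(S)}k_S\le\varepsilon\Big)\le\varepsilon+o(1). \tag{13}
$$

The $o(1)$ term accounts for the pilots excluded in Step 2.

*(i)* Use Theorem 2, (12) and (13). Given selection, with probability $1-O(\varepsilon)-o(1)$, we have $S\in O$ and $\mathcal P(\theta)\in[2\varepsilon,1-2\varepsilon]$, and the density $g_S$ conditioned on $A(S)$ is bounded by a constant $C_\varepsilon$. This conditioned density then gives mass at least $\varepsilon$ to $[\varepsilon/C_\varepsilon,\infty)$.

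Let $x>0$. Either $\mathcal P(\theta+x)=0$, or $S$ also lies in the window for $\theta+x$. In the second case, replacing $\theta$ by $\theta+x$ can only shrink the negative half of the fibre and enlarge the positive half. It also multiplies the unnormalized density by $e^{xt}$. Hence

$$
\mathcal P(\theta+x)\le\varepsilon^{-1}e^{-x\varepsilon/C_\varepsilon}.
$$

The same bound holds for $1-\mathcal P(\theta-x)$. So $\mathcal C$ lies within a distance of $\theta$ that does not depend on $n$.

*(ii)* Draw $t$ from $k_S$, with $t=0$ if $S\notin O$ or the pilot is excluded. Put $S'=\Phi_tS=(z_1',\dots,z_n')$. By Lemma 1, $S'$ has the same law as $S$ given the pilot and the seed. By (12), $t=O_P(1)$.

For smooth compactly supported $\tilde\phi$, a Taylor expansion, integration by parts and (11) give

$$
\frac1{\sqrt n}\sum_i\{\tilde\phi(z_i')-\tilde\phi(z_i)\}=t\,\mathbb F_n(h\tilde\phi)+o_P(1)=t\operatorname{Cov}_{\mathbb F}(\tilde\phi,\psi)+o_P(1).
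$$

At both $S$ and $S'$, the centered and normalized sum of $\phi-\tilde\phi$ has second moment at most $\mathbb F|\phi-\tilde\phi|^2+o(1)$. At both, the remainder in (6) is $o_P(1)$. Letting $\tilde\phi\to\phi$ in $L^2(\mathbb F)$, we obtain

$$
\widetilde D(S')=\widetilde D(S)+t\Gamma+o_P(1).
$$

The limit law of $\widetilde D(S')$ gives no mass to the defining hyperplanes. So $\widetilde D(S')$ and $\widetilde D(S)+t\Gamma$ satisfy the same constraints with probability tending to one.

Substitute $Z'=Z+\sigma^2t$ in $\mathcal P^G$. By (12), on the selection event the numerators of the two pivots differ by $o_P(1)$, and so do their denominators. By (13), the denominators are bounded away from zero in conditional probability. ∎

**Proof of Corollary 1.** The matrix $\Sigma_E$ converges to its value under $\mathbb F$, which is invertible because $\mathbb F$ has a density. The moment condition shows that $\hat\Sigma_E-\Sigma_E$ and $\hat\beta_E-\beta_E^*$ are $O_P(m^{-1/2})$. Therefore

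$$
\mathbb F_n\hat\psi-\beta^*_{E,j}=e_j^\top(\hat\Sigma_E^{-1}\Sigma_E-I)(\beta_E^*-\hat\beta_E)=O_P(1/m)=o_P(n^{-1/2}).
$$

The function $\hat\psi$ is a quadratic polynomial whose coefficients converge in probability. Its limit $\psi$ is nonconstant, so it has positive variance under $\mathbb F$. This verifies the target assumption for each of the finitely many pairs $(E,j)$. ∎

**Proof of Theorem 4.** The constants $C$ and $c'>0$ below depend only on $f$ and the kernel.

The function $G$ vanishes at $\pm\infty$ and satisfies $G'(x)=-xf(x)$. With $G\le\kappa f$, this gives $G(x)\le G(0)e^{-x^2/(2\kappa)}$, so the errors are sub-Gaussian. Since $G$ is monotone on each half-line,

$$
\mathbb E\big[|\epsilon|\,1\{G(\epsilon)\le3b\}\big]\le6b. \tag{14}
$$

*Step 1: the pilot.* The empirical distribution function of the pilot residuals is uniformly within $O_P(\zeta)$ of the error distribution function. Integration by parts shows that $\hat f-f$ and $\hat f'-f'$ are uniformly $O_P(\zeta^{1/3})$. Hence, with probability tending to one,

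$$
|\hat f(u)-f(x)|+|\hat f'(u)-f'(x)|+|\hat G(u)-G(x)|\le\zeta^{0.32} \tag{15}
$$

for all $|u|\le\Lambda$ and $|x-u|\le\zeta$. A sub-Gaussian union bound, using $\log|\mathcal A|=o(r^2)$, also gives

$$
\max_{\eta\in\mathcal A}\Big|\sum_{i\le m}\eta_i\epsilon_i\Big|\le\zeta r \tag{16}
$$

with probability tending to one.

Condition on the seed and on a pilot satisfying (15), (16) and $\|\hat\mu-\mu\|_\infty\le\zeta$. If $|u|\le\Lambda$, $\hat G(u)\ge b$ and $|x-u|\le\zeta$, then for small $\zeta$,

$$
f(x)\ge b/(2\kappa),\qquad\hat f(u)\ge f(x)/2,\qquad\hat\tau(u)\le4\kappa.
$$

Also $\hat G<b$ near $\pm\Lambda$. So $\hat\tau$ is $C^1$ with compact support. Since $\int G=\sigma^2$, we have $c=\sigma^2/2+o(1)$.

*Step 2: the discrepancy.* We have $H=\sum_{i>m}\eta_ih_i$. With $u_i=y_i-\hat\mu_i$,

$$
h_i=-\hat\tau'(u_i)-\hat\tau(u_i)\frac{f'(\epsilon_i)}{f(\epsilon_i)}
=\chi'(\hat G(u_i))\,u_i+\hat\tau(u_i)\Big\{\frac{\hat f'(u_i)}{\hat f(u_i)}-\frac{f'(\epsilon_i)}{f(\epsilon_i)}\Big\}
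$$

on the support of $\hat\tau$, and $h_i=0$ off it. The variables $\xi_i=h_i-\epsilon_i$ are independent and have mean zero. By (15), the expression in braces is $O(\zeta^{0.32}/b^2)$, and $\chi'(\hat G(u_i))=1$ whenever $G(\epsilon_i)>3b$. Therefore

$$
|\xi_i|\le|\epsilon_i|\,1\{G(\epsilon_i)\le3b\}+C\zeta^{0.07}.
$$

Put $\delta=\zeta^{0.06}$. Hölder's inequality for the measure $|x|f(x)\,dx$, together with (14), gives

$$
\mathbb E[\xi_i^2e^{|\xi_i|}]\le C(b^{0.96}+\zeta^{0.14})\le C\delta^2.
$$

Thus $\mathbb Ee^{t\xi_i}\le e^{Ct^2\delta^2}$ for $|t|\le1$. Now

$$
R=\sum_{i>m}\eta_i\xi_i-\sum_{i\le m}\eta_i\epsilon_i.
$$

Take $\lambda=r/\delta$, which is at most $1/\zeta$. Using (16), we get $\mathbb Ee^{\lambda|R|}\le e^{Cr^2}$.

*Step 3: applying (4).* Integration by parts gives $\mathbb E\hat\tau(u_i)=\mathbb E[h_i\epsilon_i]=\sigma^2+O(\delta)$. Apply Hoeffding's inequality to $V\cdot\nabla T=\sum_{i>m}\eta_i^2\hat\tau(u_i)$, noting that $\sum_i\eta_i^4\le\zeta^2$. Apply (16) and the sub-Gaussian tail bound to $T-\theta$. Together these give

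$$
\mathbb P(S\notin O)\le Ce^{-c'r^2}.
$$

Take $\nu=\zeta^{1/200}$ and $a=c\nu/(4r)$. Then $\lambda a$ has order $\zeta^{-0.055}$, whereas $r^2=\zeta^{-0.05}$. When $\lambda a\ge1$, we have $(x/a-1)_+\le e^{\lambda(x-a)}$. So for small $\zeta$, the last term in (4) is at most

$$
\exp(1+r^2/c+Cr^2-\lambda a)\le e^{-r^2}.
$$

For each $\eta\in\mathcal A$, apply (4) to the outcomes that designate $\eta$. Sum over $\eta$, and average over the pilot and the seed. Uniformly in $\mathcal M$,

$$
\Delta\le2\nu+C|\mathcal A|e^{-c'r^2}+o(1)\to0.\qquad∎
$$

**Proof of Proposition 5.** We hide a random support, as in lower bounds for sample amplification (Axelrod et al., 2020).

Cut $[0,1]$ into $n^3$ equal blocks. In each block, an independent fair coin retains either the two outer quarters or the two inner quarters. The uniform law on the retained set belongs to $\mathcal F$. Call a data set *regular* if its points lie in distinct blocks and in the retained set. Put $Z=\sqrt n(\bar z-1/2)$. For a fixed real $t$, let

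$$
B=\{Z>t\}\cup\{\text{data sets that are not regular}\}.
$$

Draw the coins, and then draw $S$. With probability $1-O(1/n)$, the points of $S$ occupy distinct blocks. Given this event, $S$ has the law of a uniform sample conditioned on the same event. The coins of unoccupied blocks remain fair and independent given $S$.

Run the method with every query answered "yes", and call its output $\mathcal P_0$. This is its output when the selection event is the whole space. The queries in this run depend only on $S$ and on the method's own randomness.

A query that meets at least $n^{2/5}$ unoccupied blocks is regular with conditional probability at most $2^{-n^{2/5}}$. By a union bound, with probability tending to one, every regular query shares all but $n^{2/5}$ of its blocks with $S$. Its value of $Z$ is then within $2n^{-1/10}$ of $Z(S)$.

If in addition $Z(S)>t+2n^{-1/10}$, then every query really belongs to $B$, and the method outputs $\mathcal P_0$ for the event $B$ as well. Averaging the assumed validity over the coins, we find that for uniform data

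$$
\mathbb P(\mathcal P_0\le x,\ Z>t)-x\,\mathbb P(Z>t)\to0
$$

for all $x$ and $t$. So $\mathcal P_0$ is asymptotically uniform and independent of $Z$.

The log likelihood ratio of the stated alternative is $aZ-a^2/24+o_P(1)$. By Le Cam's third lemma, $\mathcal P_0$ is asymptotically uniform under that alternative too. ∎
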